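\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\Prot}{\mathtt{Pr}}
\newcommand{\inc}{\mathtt{inc}}
\newcommand{\dec}{\mathtt{dec}}
\newcommand{\zero}{\mathtt{zero}}
\newcommand{\qin}{q_{in}}
\newcommand{\reach}{\rightarrow^{\ast}}
\newcommand{\ReachP}{\textsc{Reach}}
\newcommand{\SyncP}{\textsc{Synchro}}
\newcommand{\NL}{\textsc{NL}}
\newcommand{\PT}{\textsc{Ptime}}

\title{A Simpler Safety Analysis of Parameterized Networks\\ with Shared Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
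We consider networks of arbitrarily many identical finite-state processes acting
on shared counters. The counters start at zero, and a step can increment,
decrement or zero-test one of them. Roupin and Sangnier classified the problems
of bringing one process, or all processes, to a final state: both are
undecidable in general, and both are solvable in polynomial time if there is
only one counter or no zero-test. We give a short proof of their whole
classification. For the problem about all processes, one elementary lemma yields
every decidable case, with no normal form for runs and no reduction to
rendez-vous protocols. The proof also sharpens two of their results. With one
counter, that problem is \NL-complete even with zero-tests, and both problems
are undecidable with five counters.
\end{abstract}

\section{Introduction}

\textit{Verifying networks of arbitrary size.}
A protocol meant for any number of participants describes infinitely many
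systems, and parameterized verification asks whether one of them can go wrong.
The answer depends heavily on how the participants communicate. Classical
settings include rendez-vous~\cite{GS92}, broadcast~\cite{EFM99} and shared
registers over a finite domain~\cite{EGM16}. Leaving the number of participants
open often makes the question easier, because a useful behavior can be repeated
by fresh processes.

\medskip\noindent
\textit{Sharing counters.}
Roupin and Sangnier~\cite{RS26} recently studied processes that communicate
through unbounded counters. Their problem \ReachP{} asks whether, for some
number of processes, one process can reach a final state. Their problem \SyncP{}
asks whether all of them can be there together. They prove that both are
undecidable, and that both have low complexity for protocols with one counter or
without zero-tests.

Most of their work goes into \SyncP{}, for which they give three arguments. One
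counter without tests is handled by a case analysis on paths of positive effect
\cite[Section~6.1]{RS26}. Many counters without tests are encoded in a
rendez-vous protocol \cite[Section~6.3]{RS26}. For one counter with tests, two
inductions permute runs into a normal form, which a second rendez-vous protocol
simulates \cite[Section~6.4]{RS26}. The last two arguments then invoke the
polynomial-time cut-off algorithm of Balasubramanian, Esparza and
Raskin~\cite{BER21}.

\medskip\noindent
\textit{Our contributions.}
We prove the classification in Table~\ref{tab:results}, which contains that
of~\cite{RS26}. We rely only on the classical facts listed in
Theorem~\ref{thm:known}.

All our algorithms for \SyncP{} come from Lemma~\ref{lem:flow}, whose idea is as
follows. Once every relevant state holds many processes, edges can be taken in
an order of our choice, each by its own process. We choose to take the tests
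first, the increments next and the decrements last. It thus suffices to balance
the numbers of edges taken, and to know how to fill the states at the start of a
run and empty them at the end. With one counter, we learn how to fill them by
looking at the first time a process has decremented more often than it has
incremented. Reversing time tells us how to empty them.

The resulting criterion can be checked in \NL{}, which improves the \PT{} bound
of \cite[Theorem~21]{RS26}. We also simplify the undecidability proof by
starting from a deterministic machine, so that the processes have no choices to
agree on. Five counters then suffice, which answers the question in
\cite[Remark~5]{RS26}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \ReachP & \SyncP \\
\hline\hline
No restriction (five counters suffice$^{\dagger}$)
 & Undecidable [Thm.~\ref{thm:undec}] & Undecidable [Thm.~\ref{thm:undec}] \\
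\hline
One counter, no zero-test
 & \NL-complete [Thm.~\ref{thm:reach-one}] & \NL-complete [Thm.~\ref{thm:sync-one}] \\
\hline
One counter
 & \NL-complete [Thm.~\ref{thm:reach-one}]
 & \NL-complete$^{\dagger}$ [Thm.~\ref{thm:sync-one}] \\
\hline
No zero-test
 & \PT-complete [Thm.~\ref{thm:reach-free}] & \PT-complete [Thm.~\ref{thm:sync-free}] \\
\hline
\end{tabular}
\caption{The classification. The two improvements on~\cite{RS26} are marked
$\dagger$. In the last row the number of counters is part of the input.}
\label{tab:results}
\end{table}

\noindent
\textit{Link with continuous Petri nets and other earlier work.}
Fraca and Haddad~\cite{FH15} characterize reachability in continuous Petri nets
by a linear equation together with forward and backward firability. This result
also underlies~\cite{BER21}. Lemma~\ref{lem:flow} adapts its interpolation
argument so that zero-tests are allowed, and the algorithm of
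Section~\ref{sec:sync-free} is a specialization of their fixpoint algorithm. We
prove both from scratch. Section~\ref{sec:reach} condenses the ideas of
\cite[Lemmas~6 and~8]{RS26}, namely saturation, the first step that a process
could not take alone, and helpers that keep the counter at zero. Our observation
is that the last two, applied at both ends of a run, also settle \SyncP{}. In
Section~\ref{sec:undec} we keep from~\cite{RS26} the entry gate and the
simulation in lockstep. Alternating between two phases is a standard way to make
a barrier reusable, see e.g.~\cite{MS91}.

\section{Networks with shared counters}

\subsection{Counter protocols}

We use the model of~\cite{RS26}, written in vector notation.

\begin{definition}[Counter protocol]
A \emph{protocol} $\Prot=(Q,C,\qin,q_f,E)$ consists of disjoint finite sets $Q$
of states and $C$ of counters, two distinct states $\qin$ and $q_f$, and a set
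$E$ of edges. An edge $(q,op,q')$ has a \emph{source} $q\in Q$, a target
$q'\in Q$ and a label $op$, which is $\tau$ or one of $\inc(c)$, $\dec(c)$,
$\zero(c)$ with $c\in C$. The protocol is \emph{zero-test free} if no label
$\zero(c)$ occurs. It is a \emph{one-counter protocol} if $|C|=1$, and then we
omit $c$ from the labels.
\end{definition}

A \emph{configuration} is a vector $X\in\nat^{Q\cup C}$ giving the number of
processes in each state and the value of each counter. We identify states and
counters with unit vectors. Thus $nq$ has $n$ processes in $q$ and all counters
at $0$. The \emph{effect} $\delta(e)$ of $e=(q,op,q')$ is $q'-q+c$ if
$op=\inc(c)$, is $q'-q-c$ if $op=\dec(c)$, and is $q'-q$ otherwise. The step
$X\rightarrow X+\delta(e)$ requires $X(q)\geq1$. It also requires $X(c)\geq1$ if
$op=\dec(c)$, and $X(c)=0$ if $op=\zero(c)$.

A \emph{run} $X\reach Y$ is a finite sequence of steps. It is \emph{initial} if
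$X=n\qin$ for some $n\geq1$, and then $Y$ is \emph{reachable}. To speak of
individual processes, we attribute each step of a run to a process located at
the source of its edge.

\begin{example}\label{ex:protocol}
Connect $\qin$ to $q_f$ by two branches, labeled $\inc\,\zero\,\inc\,\zero$ and
$\dec$. A single process can complete neither branch. Three processes can all
reach $q_f$: one takes the first branch, and each of its increments is undone at
once by a process taking the second.
\end{example}

\subsection{Verification problems and known results}

Both problems take a protocol as input.
\begin{center}
\fbox{\begin{tabular}{rl}
\ReachP: & Does some initial run end with at least one process in $q_f$?\\
\SyncP: & Does some initial run end with all its processes in $q_f$?
\end{tabular}}
\end{center}
Neither problem constrains the final counter values. We use the following facts.

\begin{theorem}\label{thm:known}
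\leavevmode
\begin{enumerate}
\item Halting is undecidable for deterministic two-counter machines started with
both counters at $0$~\cite{Min67}.
\item Given a one-counter protocol and states $q,q'$, one can decide in \NL{}
whether a single process, starting in $q$ with counter $0$, can reach $q'$. The
same holds if it must arrive with counter $0$~\cite{CCHPW19,LLT05}.
\item Feasibility of linear inequalities over the rationals is in
\PT~\cite{Kha79}.
\item \NL{} is closed under complement, reachability in directed graphs is
\NL-complete, and derivability of a variable from propositional Horn rules is
\PT-complete (see~\cite{Pap94}).
\end{enumerate}
\end{theorem}

\section{Undecidability with five counters}\label{sec:undec}

Let $M$ be a deterministic two-counter machine. Its halting state $q_f$ has no
outgoing edge. Every other state has either one outgoing edge, labeled
$\inc(c)$, or two, labeled $\zero(c)$ and $\dec(c)$ for the same $c$. We call
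these edges \emph{instructions}. We build a protocol with three more counters
$a,b,g$. A new state $\qin$ leads to the initial state of $M$ by a path labeled
\[
\inc(a)\;\zero(g)\;\inc(g),
\]
and each instruction, with label $op$, is replaced by a path labeled
\[
op\quad\inc(b)\;\dec(a)\;\zero(a)\quad\inc(a)\;\dec(b)\;\zero(b).
\]
If $M$ halts, a single process reaches $q_f$, so both problems have a positive
answer. Conversely, fix an initial run in which some process reaches $q_f$. We
show that $M$ halts.

Call \emph{participants} the $n\geq1$ processes that pass $\zero(g)$ in this
run. As $g$ is never decremented, they all do so before the first $\inc(g)$. Put
$f_t=a$ for odd $t$ and $f_t=b$ for even $t$, and let
$B_t=\inc(f_{t+1})\,\dec(f_t)\,\zero(f_t)$. On $a$ and $b$, every process
performs a prefix of $\inc(f_1)B_1B_2\cdots$. Its net contribution to each of
these counters is therefore always $0$ or $1$.

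We claim that when a process performs the test of $B_t$, every participant has
performed the decrement of $B_t$. Indeed, every participant has by then
performed the increment of $f_t$ that this decrement undoes. For $t=1$, this is
because all have passed $\zero(g)$. For $t>1$, it follows from the claim for
$t-1$, as that increment opens $B_{t-1}$. Since the test finds $f_t=0$, all
these increments have been undone.

By the claim, the instructions are executed in rounds: all participants execute
their $i$-th instruction before any of them completes the path that replaces it.
Suppose that round $i$ starts from the same state of $M$ for all participants,
with counter values $n$ times those of $M$. If the instruction is an increment,
they all execute it. Otherwise they choose between $\zero(c)$ and $\dec(c)$. If
$c$ is $0$, none can decrement it. If not, $c$ is at least $n$, so it is
positive before each of the $n$ choices, and all must decrement it. In every
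case they all follow $M$, and the supposition holds for round $i+1$. It holds
for round $1$, so $M$ reaches $q_f$.

\begin{theorem}\label{thm:undec}
\ReachP{} and \SyncP{} are undecidable, even for protocols with five counters.
\end{theorem}

\begin{remark}
We do not settle the case of two, three or four counters with zero-tests.
\end{remark}

\section{Useful notations and operations on runs}

A \emph{path} is a possibly empty sequence of consecutive edges, regardless of
whether the counters allow it. It is \emph{initial} if it starts in $\qin$, and
\emph{accepting} if it leads from $\qin$ to $q_f$. In a run, each process
follows a path.

The \emph{reverse} of a protocol is obtained by turning all edges around and
exchanging $\inc$ with $\dec$ and $\qin$ with $q_f$. Its runs are exactly the
runs of the original protocol read backwards.

A configuration is \emph{clean} if every counter that some edge tests for zero
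has value $0$. In a zero-test free protocol, all configurations are clean.

\begin{lemma}\label{lem:add}
If $X\reach Y$ and $X'\reach Y'$, and these four configurations are clean, then
$X+X'\reach Y+Y'$ using the same edges.
\end{lemma}

\begin{proof}
Adding a clean configuration disables no step, so
$X+X'\reach Y+X'\reach Y+Y'$.
\end{proof}

\section{Solving \ReachP{} in the restricted cases}\label{sec:reach}

\subsection{Without zero-tests}

Let $S$ be the least subset of $Q\cup C$ that contains $\qin$ and obeys the
following rule for each edge $(q,op,q')$. If $S$ contains $q$, and also $c$ in
case $op=\dec(c)$, then it contains $q'$, and also $c$ in case $op=\inc(c)$.

\begin{lemma}\label{lem:sat}
In a zero-test free protocol, $s\in S$ if and only if $X(s)>0$ for some
reachable $X$.
\end{lemma}

\begin{proof}
By induction along an initial run, every positive coordinate belongs to $S$.
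Conversely, if each premise of a rule is positive in some reachable
configuration, the sum of these configurations is reachable by
Lemma~\ref{lem:add}. It enables the edge, and taking the edge makes the
conclusions positive.
\end{proof}

\begin{theorem}\label{thm:reach-free}
\ReachP{} is \PT-complete for zero-test free protocols.
\end{theorem}

\begin{proof}
We compute $S$ in polynomial time and check whether $q_f\in S$. For hardness,
take Horn rules and a variable $z$, and use one counter per variable. For each
rule $x_1\wedge\dots\wedge x_r\Rightarrow y$ with $r\geq0$, attach to $\qin$ a
cycle labeled $\dec(x_1)\cdots\dec(x_r)\,\inc(y)$. Add the edge
$(\qin,\dec(z),q_f)$. By induction along an initial run, only derivable
variables are incremented. By induction on derivations, a single process can add
$1$ to any derivable variable and return to $\qin$. So \ReachP{} and \SyncP{}
are both equivalent to the derivability of $z$.
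\end{proof}

\subsection{With tests over a single counter}

Fix a one-counter protocol. The \emph{value} of a path is its number of
increments minus its number of decrements. At any point of a run, the
\emph{balance} of a process is the value of the path it has followed so far. The
run is \emph{solvent} if no balance is ever negative.

\begin{lemma}\label{lem:solvent}
Consider a solvent run that starts with counter value $v$. It remains a run if
we erase all steps of some processes and start from any value between $0$ and
$v$. If $v>0$, it contains no zero-test.
\end{lemma}

\begin{proof}
The counter is always the sum of $v$ and the balances, and these terms are
nonnegative. So it is never $0$ if $v>0$. The modification only lowers some
terms, and keeps them nonnegative. Hence the counter stays nonnegative, and it
is $0$ wherever it was $0$ before.
\end{proof}

A path is \emph{neutral} if a single process can follow it from counter value
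$0$ to counter value $0$. For $op\in\{\inc,\dec\}$, a path \emph{opens with} $op$
if it begins with a neutral path, possibly empty, followed by an edge labeled
$op$.

\begin{lemma}\label{lem:debt}
In an initial run that is not solvent, the path of some process opens with
$\dec$, and the path of some process opens with $\inc$.
\end{lemma}

\begin{proof}
The first step that makes a balance negative is a decrement by a process of
balance $0$. The run before it is solvent, so by Lemma~\ref{lem:solvent} the
path of this process up to that step is neutral. This decrement requires an
earlier increment, and the first increment of the run is preceded only by $\tau$
and $\zero$ steps.
\end{proof}

\begin{lemma}\label{lem:escort}
Suppose that $T\subseteq E$ contains the edges of an initial path opening with
$\inc$, of an initial path opening with $\dec$, and of a path from $\qin$ to
$q$. Then some initial run using only edges of $T$ ends with a process in $q$
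and counter $0$.
\end{lemma}

\begin{proof}
Let one process follow the path to $q$. Before each of its increments or
decrements, send a fresh process along a neutral path to an edge with the
opposite label. Then take the two edges, the increment first. The counter is
back to $0$ after each such pair, so all neutral paths and zero-tests can be
executed.
\end{proof}

\begin{theorem}\label{thm:reach-one}
\ReachP{} is \NL-complete for one-counter protocols, with or without zero-tests.
\end{theorem}

\begin{proof}
The answer is positive if and only if either a single process can reach $q_f$,
or there are an accepting path, an initial path opening with $\inc$ and an
initial path opening with $\dec$. Necessity follows from Lemma~\ref{lem:solvent}
for a solvent run and from Lemma~\ref{lem:debt} for any other run. Sufficiency
follows from Lemma~\ref{lem:escort}. These conditions are in \NL{} by
Theorem~\ref{thm:known}. When all labels are $\tau$, both \ReachP{} and \SyncP{}
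are graph reachability, which gives hardness.
\end{proof}

\section{Solving \SyncP{} in the restricted cases}

\subsection{From flows to runs}

In this subsection the protocol is arbitrary. A run $n\qin\reach nq_f$ with
$n\geq1$ is called \emph{exact}. Note that it ends with all counters at $0$. For
a multiset of edges $x\in\nat^E$, put $\delta(x)=\sum_e x(e)\delta(e)$. The
\emph{support} of $x$ is the set of edges $e$ with $x(e)>0$. We call $x$ a
\emph{flow} if
\[
\delta(x)=n(q_f-\qin)\quad\text{for some }n\geq1.
\]
The edges of an exact run form a flow, and sums of flows are flows.

For $T\subseteq E$, a state $q$ is \emph{$T$-usable} if there are runs
$k\qin\reach X$ and $Y\reach\ell q_f$, using only edges of $T$, such that $X$
and $Y$ are clean and each has a process in $q$.

\begin{lemma}\label{lem:flow}
Let $x$ be a flow with support $T$. If the source of every edge of $T$ is
$T$-usable, then there is an exact run.
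\end{lemma}

\begin{proof}
Adding up the witnesses by Lemma~\ref{lem:add}, we get runs $k\qin\reach X$ and
$Y\reach\ell q_f$, where $X$ and $Y$ are clean and each has a process in the
source of every edge of $T$. Let $\alpha$ and $\beta$ be the multisets of edges
of these two runs. Their supports lie in $T$. Replacing $x$ by a multiple, we
may thus assume that $x\geq\alpha+\beta$ and that $\delta(x)=n(q_f-\qin)$ with
$n\geq k,\ell$. Adding idle processes to the two runs, in $\qin$ and in $q_f$
respectively, we may assume that $k=\ell=n$. The remaining edges
$y=x-\alpha-\beta$ then satisfy $\delta(y)=Y-X$.

Choose $N>\sum_e y(e)$ and consider the clean configurations
\[
Z_j=(N-j)X+jY\qquad(0\leq j\leq N).
\]
For $j<N$ we have $Z_{j+1}=Z_j+\delta(y)$, and we claim that $Z_j\reach Z_{j+1}$.
In $Z_j$, the source of every edge of $T$ holds at least $N$ processes, so each
occurrence of an edge in $y$ can be given its own process. Take the zero-tests
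first. They succeed because $Z_j$ is clean. Take the $\tau$-edges and increments
next, and the decrements last. The decrements succeed because they bring the
counters down to their values in $Z_{j+1}$, which are nonnegative.

Using Lemma~\ref{lem:add} at both ends, we obtain
$Nn\qin\reach NX=Z_0\reach Z_N=NY\reach Nnq_f$.
\end{proof}

\subsection{Without zero-tests}\label{sec:sync-free}

\begin{theorem}\label{thm:sync-free}
\SyncP{} is \PT-complete for zero-test free protocols.
\end{theorem}

\begin{proof}
Hardness was shown with Theorem~\ref{thm:reach-free}. For the upper bound, add a
loop $(q_f,\dec(c),q_f)$ for each counter $c$. These loops can empty the
counters at the end of a run, and in the absence of tests they can be erased
from any run. So it suffices to decide whether the new protocol has an exact
run.

Start with the set $T$ of all its edges. As long as possible, delete from $T$ an
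edge $e$ that violates one of these conditions:
\begin{enumerate}
\item some flow with support contained in $T$ uses $e$;
\item the source of $e$ is $T$-usable.
\end{enumerate}
Accept if the final set $T$ is nonempty.

This takes polynomial time. Condition~1 is the linear program
$x\in\mathbb{Q}_{\geq0}^T$, $x(e)\geq1$, $n\geq1$, $\delta(x)=n(q_f-\qin)$, since
denominators can be cleared. Condition~2 is decided by Lemma~\ref{lem:sat},
applied to the protocol restricted to $T$ and to its reverse.

As long as all edges of an exact run are in $T$, that run witnesses both
conditions for each of them. So none is ever deleted, and we accept. Conversely,
suppose that we accept. The flows given by Condition~1 add up to a flow with
support exactly $T$, and Lemma~\ref{lem:flow} yields an exact run.
\end{proof}

\subsection{With tests over a single counter}

Fix a one-counter protocol. We again reduce to exact runs. A decrementing loop
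on $q_f$ could now help other processes pass their tests, so we instead stop the
processes early. Let $F$ be the set of states from which a single process,
starting with counter $0$, can reach $q_f$ without taking a zero-test. Such a
run can also be executed from any larger counter value.

\begin{lemma}\label{lem:exact}
\SyncP{} has a positive answer if and only if some initial run ends with all
processes in $F$ and counter $0$.
\end{lemma}

\begin{proof}
Processes in $F$ can go to $q_f$ one after the other. Conversely, if \SyncP{}
has a positive answer, some initial run ends with all processes in $F$, as
$q_f\in F$. Choose one whose final counter value $v$ is least, and suppose that
$v>0$.

Its reverse $\rho$ takes the counter from $v$ to $0$, so it is not solvent.
Consider the first step of $\rho$ that makes a balance negative. Say it brings
process $p$, which started $\rho$ in $q\in F$, to the state $q'$. By
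Lemma~\ref{lem:solvent}, the path of $p$ from $q$ to $q'$ is a neutral path
without tests followed by a decrement. In the original protocol, an increment
followed by a neutral path without tests thus leads from $q'$ to $q$. Hence
$q'\in F$.

Now erase these steps of $p$ from $\rho$, start $p$ in $q'$, and start the
counter at $v-1$. By Lemma~\ref{lem:solvent}, the other processes can still take
their steps that preceded the erased decrement. This leads to the very
configuration that $\rho$ reaches after that decrement, and we continue as in
$\rho$. Reversing again gives an initial run that ends with all processes in $F$
and counter $v-1$, a contradiction.
\end{proof}

A path \emph{closes with} $op\in\{\inc,\dec\}$ if it ends with an edge labeled
$op$ followed by a neutral path, possibly empty. Equivalently, its reverse opens
with the opposite label. This gives four \emph{kinds} of paths: opening with
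$\inc$, opening with $\dec$, closing with $\inc$, and closing with $\dec$. A
path may be of several kinds.

\begin{lemma}\label{lem:criterion}
A one-counter protocol has an exact run if and only if
\begin{itemize}
\item it has a neutral accepting path, or
\item it has a finite family of accepting paths, with repetitions allowed, in
which all four kinds occur and whose values sum to $0$.
\end{itemize}
\end{lemma}

\begin{proof}
In an exact run, the processes follow accepting paths whose values sum to $0$.
If the run or its reverse is solvent, all these values are $0$, and the paths
are neutral by Lemma~\ref{lem:solvent}. Otherwise Lemma~\ref{lem:debt}, applied
to the run and to its reverse, shows that all four kinds occur.

Conversely, a neutral accepting path gives an exact run with one process. The
edges of a family as above, counted with multiplicity, form a flow. Let $T$ be
its support. By Lemma~\ref{lem:escort}, applied to the protocol and to its
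reverse, every state on a path of the family is $T$-usable. So
Lemma~\ref{lem:flow} applies.
\end{proof}

In Example~\ref{ex:protocol}, one copy of the first branch and two copies of the
second form such a family. It remains to check the criterion in \NL.

\begin{theorem}\label{thm:sync-one}
\SyncP{} is \NL-complete for one-counter protocols, with or without zero-tests.
\end{theorem}

\begin{proof}
Hardness was shown with Theorem~\ref{thm:reach-one}. For the upper bound, add a
new final state, with a $\tau$-edge to it from every state of $F$. By
Lemma~\ref{lem:exact}, we must decide whether this protocol has an exact run. By
Theorem~\ref{thm:known}, both membership and non-membership in $F$ are in \NL{},
so the new edges can be recomputed whenever they are needed.

The family in Lemma~\ref{lem:criterion} exists if and only if
\begin{enumerate}
\item for each kind, there is an accepting path of that kind with value $0$, or
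\item for each kind, there is an accepting path of that kind, and moreover some
accepting path has positive value and some accepting path has negative value.
\end{enumerate}
Indeed, values that sum to $0$ either all vanish or include both signs.
Conversely, take one path of each kind, of value $0$ in case~1, and let $s$ be
their total value. If $s\neq0$, we are in case~2 and can pick an accepting path
whose value $t$ has the opposite sign. Then $|t|$ copies of the four paths and
$|s|$ copies of this one have total value $0$.

We are left with a fixed positive Boolean combination of questions, each asking
for one path. Each is an instance of Theorem~\ref{thm:known}(2), constructible
in logarithmic space, as follows. For a neutral accepting path this is
immediate. To track the value of an arbitrary path, treat its tests as $\tau$,
keep the absolute value in the counter, and keep the sign in the state, allowing
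it to switch when the counter is $0$. At the end one can check whether the value
is zero, positive or negative. To make the path open with $op$, first run the
protocol itself, then test for zero, and start tracking with an edge labeled
$op$. For the two closing kinds, use the reverse protocol.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BER21}
A.~R. Balasubramanian, J.~Esparza and M.~Raskin.
Finding cut-offs in leaderless rendez-vous protocols is easy.
In \emph{FoSSaCS'21}, LNCS 12650, pages 42--61. Springer, 2021.
Extended version: arXiv:2010.09471.

\bibitem{CCHPW19}
D.~Chistikov, W.~Czerwi\'nski, P.~Hofman, M.~Pilipczuk and M.~Wehar.
Shortest paths in one-counter systems.
\emph{Logical Methods in Computer Science}, 15(1), 2019.

\bibitem{EFM99}
J.~Esparza, A.~Finkel and R.~Mayr.
On the verification of broadcast protocols.
In \emph{LICS'99}, pages 352--359. IEEE, 1999.

\bibitem{EGM16}
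J.~Esparza, P.~Ganty and R.~Majumdar.
Parameterized verification of asynchronous shared-memory systems.
\emph{Journal of the ACM}, 63(1):10:1--10:48, 2016.

\bibitem{FH15}
E.~Fraca and S.~Haddad.
Complexity analysis of continuous Petri nets.
\emph{Fundamenta Informaticae}, 137(1):1--28, 2015.

\bibitem{GS92}
S.~M. German and A.~P. Sistla.
Reasoning about systems with many processes.
\emph{Journal of the ACM}, 39(3):675--735, 1992.

\bibitem{Kha79}
L.~G. Khachiyan.
A polynomial algorithm in linear programming.
\emph{Soviet Mathematics Doklady}, 20:191--194, 1979.

\bibitem{LLT05}
P.~Lafourcade, D.~Lugiez and R.~Treinen.
Intruder deduction for AC-like equational theories with homomorphisms.
In \emph{RTA'05}, LNCS 3467, pages 308--322. Springer, 2005.

\bibitem{MS91}
J.~M. Mellor-Crummey and M.~L. Scott.
Algorithms for scalable synchronization on shared-memory multiprocessors.
\emph{ACM Transactions on Computer Systems}, 9(1):21--65, 1991.

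\bibitem{Min67}
M.~Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice Hall, 1967.

\bibitem{Pap94}
C.~H. Papadimitriou.
\emph{Computational Complexity}.
Addison-Wesley, 1994.

\bibitem{RS26}
J.~Roupin and A.~Sangnier.
Safety analysis of parameterized networks with shared counters.
arXiv:2611.18175, 2026.

\end{thebibliography}

\end{document}
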